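\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\mH{\mathcal{H}}
\def\w{\omega}
\def\G{\Gamma_{\mH'_\gamma}}

\begin{document}

\title{On the Complexity of Binary Samples:\\ a Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $h$ be a binary function on $[0,B]$, and call a sample of $\ell$ points \emph{wide} if $h$ is constant within distance $\gamma$ of each of them. Ratsaby stated that, as $h$ varies, a collection of samples with $m$ points in total splits into wide and non-wide samples in at most $2\sum_{i=0}^{2K}\binom{m-\ell}{i}$ ways, where $K=\lfloor B/(2\gamma)\rfloor$. We show that this is false, already for $\ell=2$ and $m=3$. When widths are measured inside $[0,B]$, a direct count gives the bound $1+\binom{m-\ell+2K}{2K}$, which is the best possible in terms of $K\geq1$ and $m-\ell$. It implies the stated estimate for every pair $(K,m-\ell)$ for which that estimate is valid, in particular for $m-\ell\geq 6K^2+2K$. We also treat functions that are continued beyond the endpoints.
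\end{abstract}

\section{Overview}

Fix $B>0$ and put $X=[0,B]$. Let $\mH$ consist of the functions $h:X\to\{-1,+1\}$ that have one-sided limits everywhere. The \emph{width} of $h$ at a point $x$, and its \emph{sample width} on a finite set $S\subset X$, are
\[
\w_h(x)=h(x)\sup\{a\geq0: h\text{ is constant on }[x-a,x+a]\},
\qquad
\w_S(h)=\min_{x\in S}|\w_h(x)|.
\]
(A maximum is written in \cite{R08}, but it need not be attained.) Anthony and Ratsaby \cite{AR10} used sample width, as an analogue of the margin, to bound generalization error. The complexity of classes of large-margin samples on a finite domain was studied in \cite{R06}. The main theorem of \cite{R08} gives an estimate for wide samples on $X$. Its proof represents $h$ by a piecewise linear function, applies two rearrangement procedures to the samples, and ends with the Sauer--Shelah lemma.

Our purpose was to simplify that proof. However, \emph{the theorem is false as stated}, so no proof of it at full strength exists. We give a counterexample, prove a sharp replacement, and deduce the original inequality in an explicit range. The replacement uses none of the three ingredients above. It rests on one observation: within a half-open cell of length $2\gamma$, the points of width at least $\gamma$ form an interval. It is therefore enough to record how many sample points are lost at each end of each cell.

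The idea of studying the set of wide points as a union of intervals is taken from \cite{R08}. Bounding the trace on a family of subsets by the trace on their union is a known step; see Alon et al.\ \cite[proof of Proposition 6]{AJKSY}. Cutting the domain into cells is a standard device in covering-number estimates, and the binomial counts below are textbook facts. We know of no earlier correction or alternative proof of the theorem. All references to \cite{R08} are to its arXiv version.

\section{Introduction}

We keep the notation of \cite{R08}. Let $\mathbb{S}_\ell$ be the family of $\ell$-element subsets of $X$, called \emph{samples}. Given $\gamma>0$, each $h\in\mH$ defines a \emph{hyperset}
\[
A_{\gamma,h}=\{S\in\mathbb{S}_\ell:\w_S(h)\geq\gamma\},
\]
and the indicators of these sets form the \emph{hyperclass} $\mH'_\gamma$. The \emph{trace} of $h$ on a collection $\zeta\subset\mathbb{S}_\ell$ is $\zeta\cap A_{\gamma,h}$. For $m\geq\ell$, the \emph{growth function} $\G(m)$ is the largest number of distinct traces on a collection whose union has $m$ points. Throughout, we write
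\[
n=m-\ell,\qquad K=\lfloor B/(2\gamma)\rfloor .
\]
Theorem 1 of \cite{R08} asserts that, for all values of the parameters,
\begin{equation}\label{old}
\G(m)\leq 2\sum_{i=0}^{2K}\binom{n}{i}.
\end{equation}

Width can be read in two ways near the endpoints of $X$. Under the \emph{interior convention}, the interval $[x-a,x+a]$ must lie in $X$. Under the \emph{continued convention}, $h$ is first extended by $h(0)$ to the left of $X$ and by $h(B)$ to the right. The proof in \cite{R08} announces the second convention, whereas its final step, that the wide points form at most $K$ intervals, needs the first. We treat both. Inequality (\ref{old}) fails under either one.

\begin{example}
Take $B=8$, $\gamma=1$, $\ell=2$, $m=3$ and
\[
\zeta=\{\{2,4\},\{2,6\},\{4,6\}\}.
\]
For $T\subseteq\{2,4,6\}$, let $h_T=-1$ on the intervals $(t,t+\frac12)$ with $t\in T\cup\{0\}$, and $h_T=+1$ elsewhere. The width of $h_T$ is $0$ on $T$ and at least $3/2$ on $\{2,4,6\}\setminus T$. The choices $T=\emptyset,\{6\},\{4\},\{2\},\{2,4,6\}$ give traces with indicator vectors
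\[
111,\quad 100,\quad 010,\quad 001,\quad 000.
\]
Thus $\G(3)\geq5$, while the right side of (\ref{old}) is $2(1+1)=4$. Nothing changes if the supremum is replaced by a maximum, or $\geq\gamma$ by $>\gamma$.
\end{example}

The example also locates the error. Claim 1 of \cite{R08} says that removing from each sample the points of the earlier samples cannot decrease the number of traces. Here that operation leaves only $\{2,4\}$ and $\{6\}$, which carry at most four traces.

\section{Main result}

The corrected statement is as follows.

\begin{theorem}\label{main}
Let $m\geq\ell\geq1$ and $B,\gamma>0$. Under the interior convention,
\[
\G(m)\leq 1+\binom{m-\ell+2K}{2K}.
\]
Equality holds if $K\geq1$, $B>2K\gamma$ and $m\geq K(m-\ell+1)$.
\end{theorem}

\begin{remark}
For fixed $n=m-\ell$, the last condition holds for all large $\ell$. Hence no smaller bound in terms of $K\geq1$ and $n$ is possible. The equality case also refutes the bound $2(e\gamma n/B)^{B/\gamma}$, stated for $n>B/\gamma$ in Remark 1 of \cite{R08}. For $B/\gamma=10.5$, $m=60$ and $\ell=49$, that bound is at most $2e^{11}<120000$, while $\G(m)=1+\binom{21}{10}=352717$.
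\end{remark}

Call $(x-\gamma,x+\gamma)$ the \emph{window} of $x$. Call $x$ \emph{wide} if $|\w_h(x)|\geq\gamma$, that is, if $h$ is defined and constant on this window. A sample lies in $A_{\gamma,h}$ exactly when all its points are wide.

\begin{proof}[Proof of the upper bound]
For every $h$,
\begin{equation}\label{conv}
\text{if $x<y<z<x+2\gamma$ and $x,z$ are wide, then $y$ is wide.}
\end{equation}
Indeed, the windows of $x$ and $z$ overlap, so $h$ is constant on their union, which contains the window of $y$.

Let $\zeta$ have union $U$, with $|U|=m$. Wide points lie in $[\gamma,B-\gamma]$. Since $B<(2K+2)\gamma$, they are covered by the cells
\[
C_j=[(2j-1)\gamma,(2j+1)\gamma),\qquad 1\leq j\leq K.
\]
By (\ref{conv}), the wide points of $U\cap C_j$ are obtained by deleting its first $a_j$ and last $b_j$ points, for some $a_j,b_j\geq0$; take $a_j=|U\cap C_j|$ and $b_j=0$ if none is wide. These $2K$ integers determine the wide points of $U$, and hence the trace. If the trace is nonempty, at least $\ell$ points of $U$ are wide, so
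\begin{equation}\label{sum}
a_1+b_1+\cdots+a_K+b_K\leq m-\ell .
\end{equation}
This inequality has $\binom{m-\ell+2K}{2K}$ solutions in nonnegative integers. The empty trace adds at most one.
\end{proof}

\begin{proof}[Proof of the equality case]
Choose $0<\varepsilon<\gamma$ so that $L=2\gamma+\varepsilon$ satisfies $KL\leq B$. Choose a set $U=U_1\cup\dots\cup U_K$ of $m$ points with
\[
U_j\subset((j-1)L+\gamma,\ jL-\gamma),\qquad |U_j|\geq n+1,
\]
and let $\zeta$ consist of all $\ell$-subsets of $U$. Given a solution of (\ref{sum}), delete the first $a_j$ and last $b_j$ points of $U_j$. Some points remain; let $p_j$ be the least and $q_j$ the greatest. Put $h=+1$ on the intervals
\[
[p_j-\gamma,\ q_j+\gamma]\subset((j-1)L,\ jL),
\]
and $h=-1$ elsewhere. The $j$th interval contains $U_j$, as $\varepsilon<\gamma$. So a point $u\in U_j$ is wide exactly when $p_j\leq u\leq q_j$.

Different solutions thus give different sets of wide points in $U$. Each such set has at least $\ell$ points, so it is the union of the samples in the trace. These traces are therefore distinct and nonempty. The function that equals $-1$ exactly on $U$ gives the empty trace.
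\end{proof}

We now recover what is true of (\ref{old}).

\begin{corollary}\label{cor}
Adopt the interior convention. For given $K$ and $n$, inequality (\ref{old}) holds for all corresponding $B,\gamma,\ell$ if and only if
\begin{equation}\label{crit}
1+\binom{n+2K}{2K}\leq2\sum_{i=0}^{2K}\binom ni .
\end{equation}
This condition holds if $K\leq1$, if $n=0$, or if $n\geq6K^2+2K$. It fails if $K\geq2$ and $1\leq n<4K^2-2K$. For $\ell=1$, inequality (\ref{old}) holds without restriction.
\end{corollary}

\begin{proof}
The equivalence follows from Theorem \ref{main}; for $K=0$ both sides of (\ref{crit}) equal $2$. Let $d=2K\geq2$. By Vandermonde's identity $\binom{n+d}{d}=\sum_i\binom di\binom ni$, the left side of (\ref{crit}) minus the right side is
\[
\sum_{i=1}^{d-1}\left(\binom di-2\right)\binom ni-\binom nd .
\]
This is at most $0$ if $d=2$ or $n=0$. It is positive if $d\geq4$ and $1\leq n<d^2-d$: the term $i=1$ is positive, and the term $i=d-1$ is at least $\frac{n-d+1}{d}\binom n{d-1}=\binom nd$.

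For $n\geq d$ we have
\begin{equation}\label{ratio}
\binom{n+d}{d}\Big/\binom nd=\prod_{j=0}^{d-1}\left(1+\frac d{n-j}\right)\leq\exp\left(\frac{d^2}{n-d+1}\right).
\end{equation}
If $n\geq6K^2+2K$, this is less than $e^{2/3}<2$. By integrality, $1+\binom{n+d}{d}\leq2\binom nd$, which gives (\ref{crit}).

Finally let $\ell=1$. Write a $0$, followed by the indicators of wideness of the points of $U$ in increasing order. Each cell contributes at most one run of ones. So the string changes value in at most $2K$ of the $m$ possible places, and these places determine it. By Pascal's rule, the number of strings is at most $\sum_{i\leq2K}\binom mi\leq2\sum_{i\leq2K}\binom{m-1}i$.
\end{proof}

It remains to consider the continued convention. Applying Theorem \ref{main} on $[-\gamma,B+\gamma]$ immediately gives its upper bound with $K+1$ in place of $K$. A closer look at the two ends gives a bound that is sharp within a factor of two.

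\begin{theorem}\label{cont}
Adopt the continued convention and let $D=\lfloor B/\gamma\rfloor$. If $D=0$, then $\G(m)\leq2$. If $D\geq1$, then
\[
\G(m)\leq1+\binom{n+D}{D}+\binom{n+D-1}{D-1},
\]
and $\G(m)\geq1+\binom{n+D}{D}$ whenever $B>D\gamma$ and $m\geq\lceil D/2\rceil(n+1)$.
\end{theorem}

\begin{proof}
If $D=0$, every window centred in $X$ contains $X$, so all points of $X$ are wide or none is. Let $D\geq1$. Property (\ref{conv}) still holds. In addition, if $x<\gamma$ is wide, then $h$ is constant on $(-\infty,x+\gamma)$, so every point to the left of $x$ is wide. Symmetrically, if $x>B-\gamma$ is wide, so is every point to its right.

For $1\leq i\leq D+1$, cut $[i\gamma,(D+1)\gamma)$ from the left into half-open cells of length $2\gamma$, possibly leaving $[D\gamma,(D+1)\gamma)$. Record two deletion counts for each full cell, as before. One count suffices for the leftover cell, since $D\gamma>B-\gamma$. We obtain a list $c_i$ of $D+1-i$ nonnegative integers. It determines the wide points of $U\cap[i\gamma,\infty)$, and its sum is the number of non-wide points there.

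Let $U_0=U\cap[0,\gamma)$ and $r=|U_0|$. A function with nonempty trace falls into one of three cases.
\begin{enumerate}
\item[(a)] No point of $U_0$ is wide. Record $c_1$, with $r$ added to its first entry.
\item[(b)] Some point of $U_0$ is wide, and the point $\gamma$ is not. Then $0$ is wide, so by (\ref{conv}) no point of $[\gamma,2\gamma)$ is wide. The wide points of $U_0$ form an initial segment. Record the number of non-wide points of $U_0$, followed by $c_2$.
\item[(c)] Some point of $U_0$ is wide, and so is $\gamma$. If $D=1$, then $h$ is constant and there is one trace. Otherwise, by (\ref{conv}), the wide points of $U\cap[0,3\gamma)$ form an initial segment. Record the number of non-wide points of this set, followed by $c_3$.
\end{enumerate}
In each case the record has sum at most $n$ and determines the trace. In (a) and (b) it has $D$ entries, the first being at least $r$ in (a) and less than $r$ in (b). These two cases together give at most $\binom{n+D}{D}$ traces. Case (c) gives at most $\binom{n+D-1}{D-1}$, and the empty trace adds at most one.

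For the lower bound with $D=2K$, the construction for Theorem \ref{main} applies unchanged. If $D=2K+1$, choose $\varepsilon$ there so that $KL+\gamma+\varepsilon\leq B$. Place at least $n+1$ of the $m$ points in a further set $U_{K+1}\subset(KL+\gamma,KL+\gamma+\varepsilon)$. Delete points of this set from the left only, and put $h=+1$ also on $[p_{K+1}-\gamma,B]$. The same argument now applies with $2K+1$ deletion counts.
\end{proof}

\begin{remark}
Under the continued convention, the validity of (\ref{old}) for large $n$ depends on the parity of $D$. If $D=2K\geq2$, the upper bound equals $1+(1+\frac D{n+D})\binom{n+D}{D}$. By (\ref{ratio}), for $n\geq D$ this is at most $1+\binom nD\exp\bigl(\frac{D^2+D}{n-D+1}\bigr)$. As in Corollary \ref{cor}, inequality (\ref{old}) follows for $n\geq6K^2+5K$. If $D=2K+1$ and $B>D\gamma$, then (\ref{old}) fails for every $n\geq1$ once $\ell$ is large. Indeed, the lower bound exceeds its right side by
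\[
\sum_{i=1}^{D-1}\left(\binom Di-2\right)\binom ni+\binom nD>0 .
\]
\end{remark}

\end{document}
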